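# AN INTEGRAL TEST FOR THE ORTHOGONALITY OF REGENERATIVE SELF-SIMILAR RANDOM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Emilion asked whether the random distributions that Pitman and Yor derive from self-similar sets are mutually orthogonal. We find the exact boundary for sets generated by subordinators whose Lévy measure $\nu$ is infinite, smooth and exponentially decaying, with a tail $\bar\nu$ of at most logarithmic growth at $0$. Once the behaviour of $\nu$ at $0$ is fixed, the laws of the ranked gap lengths are mutually orthogonal if and only if
$$\int_0^1\frac{dy}{y\,\bar\nu(y)^2}=\infty .$$
If the integral diverges, one realization determines $\nu$ within this class. If it converges, agreement of finitely many linear functionals of $\nu$ makes the laws equivalent. For $\bar\nu(y)\asymp(\log 1/y)^\beta$, $0<\beta\le1$, the transition is at $\beta=1/2$.

*AMS subject classifications.* Primary 60G30, 60G57; secondary 60G18, 60G51, 62H30.

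*Key words and phrases.* Classification, Kakutani's theorem, neutral to the right process, regenerative set, self-similar set, slow variation.

## 1. Introduction

By a random distribution (RD) we mean a random probability measure. An observed distribution can be assigned without error to one of several models exactly when the laws of the competing RDs are mutually orthogonal. Dirichlet processes with distinct diffuse parameters have this property (Korwar and Hollander, 1973), and Emilion (2005) based a classification method on it. In his Section 2.2.3 he left open whether it also holds for the RDs of Pitman and Yor (1996), whose weights are the gap lengths of a self-similar random set.

Two known examples point in opposite directions. The Poisson–Dirichlet laws $PD(\alpha,\theta)$ come from self-similar sets generated by subordinators (Gnedin and Pitman, 2005b). For $\alpha=0$ the Lévy measure is finite, and different values of $\theta$ give orthogonal laws. For fixed $\alpha>0$ its tail grows like a power, and the laws are equivalent (Pitman and Yor, 1997). The problem is to find where orthogonality stops.

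Between these examples lie the slowly varying tails. Gnedin, Pitman and Yor (2006), Barbour and Gnedin (2006) and Gnedin and Iksanov (2012) proved limit theorems there for the number of gaps hit by a sample. Gnedin and Pitman (2005a) showed that the *law* of the gap lengths determines the Lévy measure up to a factor. We determine, under the regularity assumptions of Section 2.3 and for a given behaviour at $0$, when a *single realization* does.

The theorem of Kakutani (1948) does not apply directly. It would apply to the ordered gaps, from which the independent jumps of the subordinator can be read, but an RD does not record their order. Peres and Sly (2014) studied a comparable loss of labels for perturbed lattices.

Section 2 defines the RDs and Section 3 states the results. Section 4 applies them to classification and prediction. The proofs occupy Section 5.

## 2. Self-similar random distributions

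**2.1. PY RDs.** Let $Z\subset[0,\infty)$ be a random closed set of Lebesgue measure zero such that $cZ$ has the law of $Z$ for every $c>0$. Let $V=(V_1\ge V_2\ge\cdots)$ list the lengths of the components of $[0,1]\setminus Z$. The associated PY RD is $\sum_iV_i\delta_{U_i}$, where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of $V$. Two such RDs have orthogonal, or equivalent, laws exactly when their weight sequences do.

**2.2. Regenerative RDs.** Let $S$ be a subordinator without drift or killing, with Lévy measure $\nu$. Put $\bar\nu(y)=\nu(y,\infty)$ and assume $m=\int y\,\nu(dy)<\infty$. Let $\mathcal R\subset\mathbb R$ be the corresponding stationary regenerative set (Fitzsimmons and Taksar, 1988). Then $Z=\{0\}\cup\exp\mathcal R$ is self-similar, and we write $Q_\nu$ for the law of its weights.

We write $P_\nu$ for the law of the ranked jumps of $1-e^{-S}$, the homogeneous neutral to the right process of Doksum (1974). Neither law changes when $\nu$ is multiplied by a constant.

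Since $-\mathcal R$ has the law of $\mathcal R$, one obtains $Q_\nu$ by ranking
$$(1-e^{-D},\,e^{-D}V_1,\,e^{-D}V_2,\dots),\tag{2.1}$$
where $V\sim P_\nu$ and $D$ is independent of $V$ with density $\bar\nu/m$.

**2.3. Regular Lévy measures.** We parametrize jumps by $y(z)=\log(1+e^z)$, $z\in\mathbb R$. A gap $(s,s+y(z))$ of $\mathcal R$ then becomes a gap of $Z$ of length $e^{s+z}$. Let $k$ be the density of $\nu$ in the variable $z$, and $K$ its tail:
$$k(z)=(1-e^{-y})\frac{d\nu}{dy},\qquad K(t)=\int_{-t}^\infty k(z)\,dz=\bar\nu(y(-t)).$$

**Definition 1.** *The measure $\nu$ is regular if it is infinite, $k$ is positive and $C^\infty$, and for some $\gamma\in(0,1]$*
$$k^{(i)}(z)=O(|z|^{-i-\gamma})\quad(z\to-\infty)\text{ for each } i\ge1,$$
$$k(z)+|k'(z)|=O(e^{-(1+\gamma)z})\quad(z\to+\infty).$$
*Its class $\mathcal C(\nu)$ consists of the regular $\tilde\nu$ such that $\tilde k(z)-k(z)=O(e^{-c|z|})$ as $z\to-\infty$, for some $c>0$.*

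Thus $k$ is bounded and of bounded variation, and $\bar\nu(y)=O(\log 1/y)$. The class $\mathcal C(\nu)$ contains every regular measure that coincides with $\nu$ near $0$.

## 3. Orthogonal and equivalent random distributions

**3.1. Main result.** Consider the condition
$$\int_0^1\frac{dy}{y\,\bar\nu(y)^2}=\infty,\qquad\text{or equivalently}\qquad\int_0^\infty\frac{dt}{K(t)^2}=\infty.\tag{3.1}$$
It depends only on the class of $\nu$.

**Theorem 1.** *Let $\nu$ be regular. The laws $Q_{\tilde\nu}$, $\tilde\nu\in\mathcal C(\nu)$, are mutually orthogonal if and only if (3.1) holds. The same is true of the laws $P_{\tilde\nu}$. More precisely:*

*i) If (3.1) holds, there are a Borel statistic $H$ with values in $\mathbb R^{\mathbb N}$ and an injective map $h$ on $\mathcal C(\nu)$ such that $H(V)=h(\tilde\nu)$, $Q_{\tilde\nu}$-almost surely, for every $\tilde\nu\in\mathcal C(\nu)$.*

*ii) If (3.1) fails, there is an integer $r$, depending only on $\gamma$, with the following property. If $\tilde\nu\in\mathcal C(\nu)$ and*
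$$\int z^p\,y(z)^q\,\big(\tilde k(z)-k(z)\big)\,dz=0\quad\text{for all integers }p,q\ge0\text{ with }p+q<r,\tag{3.2}$$
*then $P_{\tilde\nu}$ is equivalent to $P_\nu$ and $Q_{\tilde\nu}$ is equivalent to $Q_\nu$.*

The perturbations $\tilde k-k\in C_c^\infty$ satisfying (3.2) form a subspace of finite codimension. Small multiples of them keep $\tilde k$ positive, so ii) gives an infinite-dimensional family of equivalent laws.

Here is a heuristic reading of (3.1). Near $-t$ the points $\log V_i$ have density about $K(t)/m$. Most of them come from distant parts of the set and resemble Poisson noise. The shape of $\nu$ appears in a pair correlation of order one, which carries information of order $K(t)^{-2}$ per unit of $t$.

**3.2. The logarithmic scale.** Tails of different growth are easier to separate.

**Proposition 1.** *Let $\nu,\tilde\nu$ be regular. If $\tilde K(t)/K(t)$ does not tend to $\tilde m/m$ as $t\to\infty$, then $Q_\nu\perp Q_{\tilde\nu}$.*

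For $0<\beta\le1$, and $f$ smooth and positive on $[0,\infty)$ with $f+|f'|=O(e^{-2y})$, put
$$\nu_{\beta,f}(dy)=f(y)\,\{\log(e+1/y)\}^{\beta-1}\,\frac{dy}{y}.$$

**Corollary 1.** *If $\beta\le1/2$, then $Q_{\nu_{\beta,f}}\perp Q_{\nu_{\tilde\beta,\tilde f}}$ unless $\tilde\beta=\beta$ and $\tilde f$ is proportional to $f$. If $\beta>1/2$, every $f$ has an infinite-dimensional family of compactly supported modifications that give equivalent laws.*

**3.3. Scope.** Theorem 1 does not classify arbitrary self-similar sets, and it does not cover finite Lévy measures or tails growing faster than $\log 1/y$. The conditions (3.2) are sufficient, and we do not claim that they are minimal.

## 4. Application to classification and prediction

Let $\nu$ be regular and let $\nu_1,\dots,\nu_J\in\mathcal C(\nu)$ be distinct, with $J\ge2$. Draw a label $a$ with probability $p_a>0$, then a PY RD $X$ whose weights have law $Q_{\nu_a}$. Let $t_a(l)$ be the posterior probability of the label $a$ given the masses of $X$ on the $2^l$ dyadic intervals.

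**Corollary 2.** *i) Under (3.1), $t_a(l)$ converges almost surely, as $l\to\infty$, to the indicator that the label is $a$.*

*ii) If (3.1) fails and every $\nu_a$ satisfies (3.2), each $t_a(l)$ converges almost surely to a limit in $(0,1)$. Moreover, for an i.i.d. sample from $X$, the $J$ predictive laws of the whole future given the first $n$ values merge in total variation, almost surely.*

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

For regular measures, the variables $D$ in (2.1) have equivalent laws. Hence equivalence of two laws $P$ implies that of the laws $Q$, and orthogonality of two laws $Q$ implies that of the laws $P$. It suffices to prove i) for $Q$ and ii) for $P$.

### PROOF OF THEOREM 1 i).

Write the gaps of $\mathcal R$ as $(s_i,s_i+y(z_i))$ and put $t_i=s_i+z_i$. Let $L$ be the local time of $\mathcal R$, that is, the occupation measure of the subordinator. We use the following standard facts (Bertoin, 1999; Fitzsimmons and Taksar, 1988).

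- The pair $(\mathcal R,L)$ is stationary and ergodic, $\mathbb EL(ds)=ds/m$, and $L[0,1]$ has all moments.
- In the filtration that reveals each gap at its left endpoint, $\sum\delta_{(s_i,z_i)}$ has compensator $L(ds)k(z)dz$.
- Seen from the right endpoint of a gap, the future of $L$ has conditional mean $U$, the potential measure. Its Laplace transform is $1/\psi$, where $\psi(b)=\int(1-e^{-by})\nu(dy)$.

*Step 1: a quadratic statistic.* Let $\phi=f''$ with $f\in C_c^\infty(\mathbb R)$ real. Put
$$g(s)=\int\phi(s+z)k(z)dz,\quad g_2(s)=\int\phi(s+z)^2k(z)dz,\quad X_s(u)=\sum_{s_i\le s}\phi(t_i+u).$$
Regularity and two integrations by parts give $|g(s)|\le C(1+|s|)^{-2-\gamma}$. Summing over unit intervals, we obtain
$$\Big\|\int|g(s+u)|L(ds)\Big\|_4\le C,\qquad\Big\|\int_{-\infty}^sg_2(s'+u)L(ds')\Big\|_2\le C(1+K(s+u)).$$
The first integral bounds the compensator of $X_\cdot(u)$. The second is the bracket of its martingale part, whose jumps are bounded. The Burkholder–Davis–Gundy inequality yields
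$$\Big\|\sup_{s'\le s}|X_{s'}(u)|\Big\|_4^2\le C(1+K(s+u)).\tag{5.1}$$

Now compensate the outer sum in
$$T(u)=\sum_{s_i<s_j\le0}\phi(t_i+u)\phi(t_j+u)=M(u)+\int_{-\infty}^0X_s(u)g(s+u)L(ds).$$
By the martingale isometry and (5.1), for $u\ge0$,
$$\mathbb EM(u)^2=\mathbb E\int_{-\infty}^0X_s(u)^2g_2(s+u)L(ds)\le CK(u)^2 .$$
Also $\mathbb EM(u)M(u')=0$ when $|u-u'|$ exceeds the diameter of the support of $\phi$. Therefore
$$\mathbb E\Big(\int_0^NM(u)K(u)^{-2}du\Big)^2\le C\int_0^NK(u)^{-2}du .$$
By (3.1) we can choose $N_l$ with $\int_0^{N_l}K^{-2}=l^2$. The Borel–Cantelli lemma then gives $l^{-2}\int_0^{N_l}MK^{-2}\to0$ almost surely.

Consider next
$$Y(u)=\int_{\mathbb R}X_s(u)g(s+u)L(ds),\qquad Y_a(u)=\int_{s+u>a}|X_s(u)g(s+u)|L(ds).$$
Both are stationary in $u$. By (5.1) and $K(t)=O(t)$, they are integrable and $\mathbb EY_a(0)\to0$ as $a\to\infty$. For $u\ge a$ we have $|T(u)-M(u)-Y(u)|\le Y_a(u)$. By integration by parts, the ergodic theorem remains valid with decreasing weights of infinite integral. Hence, almost surely,
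$$l^{-2}\int_0^{N_l}\frac{T(u)}{K(u)^2}\,du\longrightarrow\Gamma_\nu(\phi):=\mathbb EY(0).\tag{5.2}$$

The points $t_i$ with $s_i\le0$ are the numbers $\log V_i$, except for the gap that straddles $1$. That gap affects $T(u)$ only for bounded $u$, so the limit (5.2) is a Borel function of $V$. For $\tilde\nu\in\mathcal C(\nu)$ we have $\tilde K\asymp K$ on $[0,\infty)$. The same statistic therefore converges to $\Gamma_{\tilde\nu}(\phi)$ under $Q_{\tilde\nu}$.

Let $H$ collect these limits for a countable dense set of functions $f$, and let $h(\tilde\nu)$ collect the numbers $\Gamma_{\tilde\nu}(\phi)$. It remains to show that $h$ is injective. Any member of the class may play the role of $\nu$, so assume $h(\nu)=h(\tilde\nu)$.

*Step 2: the spectrum.* For $0<\operatorname{Re}b\le1/2$ put
$$A(b)=\int e^{bz}k(z)dz=-\frac1b\int e^{bz}k'(z)dz,\qquad B(b)=\int e^{b(z-y(z))}k(z)dz .$$
The function $A$ extends continuously to $i\mathbb R\setminus\{0\}$. Condition (3.1) forces $k(-\infty)=0$, and $\nu$ is infinite. Thus
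$$bA(b)\to0\quad(b\to0,\ \operatorname{Re}b\ge0),\qquad A(b)\to\infty\quad(b\downarrow0).\tag{5.3}$$
The difference $B-A$ is analytic on $|\operatorname{Re}b|<1$, and is $O(|b|)$ for $0\le\operatorname{Re}b\le1/2$. The function $\psi$ is analytic on $\operatorname{Re}b>-1$, and $|\psi(b)|\ge c(|b|\wedge1)$ for $\operatorname{Re}b\ge0$.

Let $\Phi(v)=\int\phi(x)\phi(x+v)dx$. The compensation formula gives
$$m\Gamma_\nu(\phi)=\iint\Big[\int\Phi(y(z)-z+x+z')k(z')dz'\Big]k(z)\,dz\,U(dx).$$
The outer integrals converge absolutely, by the bound on $g$. Insert the factors $e^{\epsilon'z'}$ and $e^{-\epsilon(y(z)-z+x)}$, apply Fourier inversion to $\Phi$, and let $\epsilon'$ and then $\epsilon$ tend to $0$. Since $|\hat\phi(\omega)|^2=\omega^4|\hat f(\omega)|^2$, dominated convergence applies. Writing $\check F(b)=F(-b)$ and symmetrizing, we obtain
$$\Gamma_\nu(\phi)=\frac1{4\pi}\int|\hat f(\omega)|^2\omega^4\,\mathcal S(i\omega)\,d\omega,\qquad\mathcal S=\frac{B\check A}{m\psi}+\frac{\check BA}{m\check\psi}.$$
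The function $\omega^4\mathcal S(i\omega)$ is even, continuous and polynomially bounded. By density and polarization in $f$, we conclude that $\mathcal S=\tilde{\mathcal S}$ on $i\mathbb R\setminus\{0\}$.

*Step 3: the spectrum determines $\nu$.* We have $\mathcal S=\alpha A\check A+\check\lambda A+\lambda\check A$, where
$$\alpha=\frac1{m\psi}+\frac1{m\check\psi},\qquad\lambda=\frac{B-A}{m\psi}$$
are analytic at $0$. So is $\tilde A-A$, because $\tilde\nu\in\mathcal C(\nu)$. On the imaginary axis near $0$, the equation $\mathcal S=\tilde{\mathcal S}$ therefore reads
$$f_0A\check A+f_1A+f_2\check A+f_3=0.\tag{5.4}$$
Here the $f_i$ are analytic at $0$, the functions $f_0=\alpha-\tilde\alpha$ and $f_3$ are even, and $f_2=\check f_1$.

We claim that $f_0\equiv0$. Suppose not, and divide (5.4) by a power of $b$ so that the coefficients remain analytic and do not all vanish at $0$. Then $f_0$ and $f_3$ have the same parity, and $f_2=\pm\check f_1$.

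By (5.3) and the Phragmén–Lindelöf principle, $A$ is unbounded on the imaginary axis near $0$. There $A\check A=|A|^2$, so (5.4) gives $f_0(0)=0$.

If $f_1(0)=0$, then $f_3(0)\ne0$. So $f_0$ is even, and hence $O(b^2)$. Letting $b\to0$ in (5.4) and using (5.3) gives $f_3(0)=0$, a contradiction.

Thus $f_1(0)\ne0$, and on the axis
$$A=-\frac{f_2\check A+f_3}{f_0\check A+f_1}.$$
By (5.3), the right side is analytic and $o(1/|b|)$ in a small left half-disc. Morera's theorem extends $A$ to a punctured disc, where it is $o(1/|b|)$. The singularity at $0$ is then removable, contrary to (5.3). This proves the claim.

Consequently $F=1/(m\psi)-1/(\tilde m\tilde\psi)$ is odd. By reflection it extends to $\mathbb C\setminus\{0\}$. It has at most a simple pole at $0$ and is bounded at infinity, so
$$F(b)=(m^{-2}-\tilde m^{-2})/b .$$
As $b\to+\infty$ we have $\psi\to\infty$, $\psi=O(\log b)$ and $\tilde\psi-\psi=O(1)$. Multiplying the last display by $\psi$ and passing to the limit gives $m=\tilde m$. Hence $F=0$ and $\nu=\tilde\nu$. □

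### PROOF OF PROPOSITION 1.

Keep the notation of Step 1, but take $\phi\in C_c^\infty$ nonnegative with integral $1$. The martingale part of $X_0(u)$ has variance $O(K(u))$. Its compensator integrates $L$ against a weight of mass $K(u)+O(1)$ and total variation $O(1)$.

Replacing $L(ds)$ by $a^{-1}L[s,s+a]\,ds$ changes that integral by $O(a)$ in $L^1$. The mean ergodic theorem therefore gives $X_0(u)/K(u)\to1/m$ in probability. Likewise $X_0(u)/\tilde K(u)\to1/\tilde m$ under $\tilde\nu$. Along a suitable subsequence these limits hold almost surely and are incompatible. □

### Three lemmas.

Part ii) combines moment matching with an orthogonal expansion of likelihood ratios. This combination is familiar from minimax lower bounds; see for example Lepski, Nemirovski and Spokoiny (1999). The Hellinger distance is defined by $d_H^2=\int(\sqrt{dP}-\sqrt{dP^*})^2$. It dominates total variation, and its square is subadditive over products.

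**Lemma 1.** *Let $M\ge1$ and let $\mu$ be a measure of mass at most $M$. Let $\Xi,\Xi^*$ be point processes whose $q$-th factorial moment measures have densities $\rho_q,\rho_q^*\le M^q$ with respect to $\mu^{\otimes q}$, for every $q\ge1$. Let $\Pi$ be an independent Poisson process of intensity $\lambda\mu$, with $\lambda\ge2M^3$. Then*
$$d_H^2(\Xi+\Pi,\Xi^*+\Pi)\le4\sum_{q=1}^2\lambda^{-q}\|\rho_q-\rho_q^*\|^2_{L^2(\mu^{\otimes q})}+CM^9\lambda^{-3}.$$

PROOF. Let $\mathcal I_q$ denote the multiple Wiener–Itô integrals of $\Pi$ (Last and Penrose, 2018, Chapters 12 and 18). Put
$$\mathcal L=1+\sum_{q\ge1}\mathcal L_q,\qquad\mathcal L_q=\frac{\mathcal I_q(\rho_q)}{q!\lambda^q},\qquad\mathbb E\mathcal L_q^2=\frac{\|\rho_q\|^2}{q!\lambda^q}\le(M^3/\lambda)^q .$$
For $-1\le f\le0$ we have $\prod_{x\in\Pi}(1+f(x))=e^{\lambda\mu(f)}\sum_q\mathcal I_q(f^{\otimes q})/q!$. Hence
$$\mathbb E\Big[\mathcal L\prod_\Pi(1+f)\Big]=e^{\lambda\mu(f)}\sum_q\frac{\langle\rho_q,f^{\otimes q}\rangle}{q!}=\mathbb E\prod_{\Xi+\Pi}(1+f).$$
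So $\mathcal L$ is the density of the law of $\Xi+\Pi$ with respect to that of $\Pi$. Define $\mathcal L^*$ likewise.

The diagram formula expresses $\mathbb E\,\mathcal I_q(\rho_q)^6$ as a finite sum over partitions of $6q$ variables into groups of size at least $2$. Each term is at most $M^{6q}(\lambda M)^{3q}$. Thus $\mathbb E\mathcal L_q^6\le C(M^3/\lambda)^3$ for $q=1,2$. Markov's inequality for these two terms, and Chebyshev's for the remainder, give $\mathbb P(\mathcal L<1/4)\le C(M^3/\lambda)^3$. Finally, take expectations in
$$(\sqrt{\mathcal L}-\sqrt{\mathcal L^*})^2\le4(\mathcal L-\mathcal L^*)^2+1_{\{\mathcal L<1/4\}}.\qquad\square$$

From now on (3.1) fails and $\delta=\tilde k-k$ satisfies (3.2). Since $K$ increases and $\int^\infty K^{-2}<\infty$, we have $K(t)\ge c\sqrt t$.

Divide the time axis of the subordinator into consecutive *blocks* of lengths $n_j\asymp j^{1/40}$. For large $j$, divide block $j$ into three intervals, each of length at least $n_j/5$. A *schedule* assigns $k$ or $\tilde k$ to each time and is constant on these intervals. It defines an increasing process $S$ with independent increments, and hence a law for the ranked jumps of $1-e^{-S}$. We compare two schedules that differ only on middle intervals. A star marks objects belonging to the second.

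*The block model.* Fix a large $j$ and put $n=n_j$. Run through block $j$ backwards, with time $\ell\in[0,n]$. Replace $\tilde k$ by $k+\delta1_{\{z>-n\}}$, and call the resulting density $k_\ell$. Put $y_n(z)=(y(z)-y(-n))_+$.

From a Poisson process $(\ell_i,z_i)$ of intensity $k_\ell(z)\,d\ell\,dz$, define
$$\sigma_\ell=\sum_{\ell_i\le\ell}y_n(z_i),\qquad t_i=\sigma_{\ell_i-}+z_i,\qquad\Delta=\sigma_n+G .$$
Here $G$ is independent, with the triangular density on $[-j^{-4},j^{-4}]$. Call $\Delta$ *good* if $|\Delta-mn|\le n^{3/5}$. In that case $\sigma_\ell\le2mn$ and $t_i\le2mn$ throughout. Finally put
$$d=j^{3/\gamma},\qquad I_j=[-d,2mn],\qquad w_j(t)=1\wedge(n/|t|)^{1+\gamma},$$
$$\underline k_j(t)=1_{\{t<-n\}}\inf_{0\le s\le2mn}k(t-s).$$

**Lemma 2.** *Let $r$ be large enough in terms of $\gamma$, and let $j$ be large. Then $\Delta$ and $\Delta^*$ can be coupled to be equal and good with probability $1-O(j^{-2})$.*

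*Given almost any good value of $\Delta$, the points $t_i$ form the sum of a Poisson process of intensity $n\underline k_j$ and an independent process $\Xi_j$. The latter has a point outside $I_j$ with probability $O(j^{-2})$. Its factorial moment densities with respect to Lebesgue measure satisfy*
$$\rho_q\le n^{2q}w_j^{\otimes q}\qquad(q\ge1),\tag{5.5}$$
$$\int_{I_j}\frac{(\rho_1-\rho_1^*)^2}{w_j}\le Cj^{-2},\qquad\iint_{I_j^2}\frac{(\rho_2-\rho_2^*)^2}{w_j\otimes w_j}\le Cn.\tag{5.6}$$

PROOF. Put $\epsilon=n^{-1/3}$. Call a quantity *negligible* if it is $O(j^C\epsilon^r)$, with an exponent $C$ depending only on $\gamma$. We take $r\ge8$ so large that the finitely many negligible bounds below are $O(j^{-2})$.

*Step 1: the endpoint.* Let $\kappa_\ell(b)=\int(e^{by_n}-1)k_\ell\,dz$. By (3.2), $\tilde m=m$, so $\kappa_\ell'(0)=m+O(e^{-cn})$. By Chernoff's bound, $\Delta$ is good except with probability $O(e^{-cn^{1/5}})$.

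Fix a good value $\Delta$ and choose $\theta$ with $\int_0^n\kappa_\ell'(\theta)d\ell=\Delta$. Then $|\theta|\le\epsilon$. Set
$$\mathcal N=\exp\Big(\int_0^n\kappa_\ell(\theta)d\ell-\theta\Delta\Big),\qquad E_{u,v}(b)=\exp\int_u^v\big(\kappa_\ell(b)-\kappa_\ell(\theta)\big)d\ell .$$
Define $E^*_{u,v}$ by replacing only $\kappa_\ell(b)$ with $\kappa^*_\ell(b)$.

For real $\omega$ and $\operatorname{Re}b=\theta$, Taylor's formula and (3.2) give
$$\Big|\int_{-n}^\infty e^{i\omega z+by_n(z)}\delta(z)dz\Big|\le C\{(|\omega|+|b|+\epsilon)\wedge1\}^r,\tag{5.7}$$
since for $|b|\le1$ the two truncations cost only $O(e^{-cn})$. The jumps with $z\in[0,1]$ show that $\operatorname{Re}\kappa_\ell(\theta+i\omega)\le\kappa_\ell(\theta)-c(\omega^2\wedge1)$. At the argument $\theta+i\omega$ we thus have
$$\begin{aligned}|E_{u,v}|+|E^*_{u,v}|&\le Ce^{-c(v-u)(\omega^2\wedge1)},\\|E_{u,v}-E^*_{u,v}|&\le C(v-u)\{(|\omega|+\epsilon)\wedge1\}^re^{-c(v-u)(\omega^2\wedge1)}.\end{aligned}\tag{5.8}$$
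Call $E_{u,v}$ *long* if $v-u\ge n/10$. A long factor is negligible for $|\omega|\ge\epsilon$. It differs negligibly from its starred version for all $\omega$.

Let $\hat G(b)=\mathbb Ee^{bG}$. On the line $\operatorname{Re}b=\theta$ it is bounded and has $L^1$ norm $O(j^4)$. The density of the endpoint is
$$p(\Delta)=\frac{\mathcal N}{2\pi}\int e^{-i\xi\Delta}\hat G(\theta+i\xi)E_{0,n}(\theta+i\xi)\,d\xi\asymp\frac{\mathcal N}{\sqrt n}.\tag{5.9}$$
Indeed, for $|\xi|\le n^{-2/5}$ the integrand is $(1+o(1))\exp(-\frac12\xi^2\int_0^n\kappa_\ell''(\theta)d\ell)$, and (5.8) disposes of the rest. The same formula shows that $(p-p^*)/p$ is negligible at good values. This gives the coupling.

*Step 2: the Poisson part and (5.5).* Marks $z\le-n$ do not move $\sigma$. Given $\sigma$ and $G$, they produce a Poisson process of pairs $(\ell,t)$. If $\Delta$ is good, its intensity is at least $\underline k_j(t)$. Thinning extracts the required Poisson process, independent of the remainder $\Xi_j$.

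For $t<-n$, the remaining rate is at most $Cn|t|^{-1-\gamma}\le Cw_j(t)$. So the mean number of points of $\Xi_j$ below $-d$ is $O(n^2d^{-\gamma})=O(j^{-2})$. Using also the decay of $k$ and $\tilde k$ at $+\infty$, we get
$$(1+e^z)e^{\theta y_n(z)}\big(k_\ell(z)-\underline k_j(t)\big)\le Cw_j(t)\qquad(0\le t-z\le2mn,\ t\le2mn).\tag{5.10}$$

Apply Mecke's formula to $q$ points of $\Xi_j$, with times $\ell_1<\dots<\ell_q$ and marks $z_1,\dots,z_q$. Let $\zeta_0,\dots,\zeta_q$ be the independent increments of $\sigma$ on the $q+1$ complementary time intervals. Tilt their laws exponentially by $\theta$. At the endpoint $\Delta$, this produces a factor at most $2\mathcal N\prod_i e^{\theta y_n(z_i)}$. We bound the joint density of $(t_1,\dots,t_q,\Delta)$ in two ways.

First, fix all the $\zeta_i$. The map $(z_1,\dots,z_q,G)\mapsto(t_1,\dots,t_q,\Delta)$ is triangular with Jacobian $1$. By (5.10), the density is at most $\mathcal Nj^4C^q\prod_i w_j(t_i)$.

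Second, suppose $q\le\sqrt n$. Some $\zeta_a$ then covers a time of at least $\sqrt n/2$. Except with probability $e^{-c\sqrt n}$, it contains a jump with $z\in[0,1]$, and on that event its density is bounded. On the exceptional event we use the first bound. Otherwise we fix $G$ and the other increments, and change variables from $(z_1,\dots,z_q,\zeta_a)$ to $(t_1,\dots,t_q,\Delta)$. Compute $t_i$ forwards from $0$ for $i\le a$, and backwards from $\Delta$ for $i>a$. This shows that the map is injective, with Jacobian
$$\prod_{i>a}(1-y_n'(z_i))\ge\prod_i(1+e^{z_i})^{-1}.$$
By (5.10), the density is now at most $\mathcal NC^q\prod_i w_j(t_i)$.

For $q>\sqrt n$ we have $j^4\le2^q$. Integrating over the times and dividing by (5.9), we obtain $\rho_q\le\sqrt n\,(Cn)^qw_j^{\otimes q}$ in all cases. This implies (5.5) for large $j$.

*Step 3: Fourier transforms of the first two moments.* Choose smooth nonnegative cutoffs $\chi_0,\chi_1$ whose $i$-th derivatives are $O(n^{-i})$. Let $\chi_0$ equal $1$ on $[-n,\infty)$ and vanish below $-2n$. Let $\chi_0+\chi_1$ equal $1$ on $[-2d,\infty)$ and vanish below $-3d$. Every point in $I_j$ has a mark $z\ge-2d$. For $e\in\{0,1\}$ put
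$$A^e_\ell(a,b)=\int e^{az+by_n(z)}\chi_e(z)k_\ell(z)\,dz .$$
For $\operatorname{Re}b=\theta$ these functions have the following properties.

- The supremum and the $L^2$ norm of $\omega\mapsto A^e_\ell(i\omega,b)$ are $O(j^C)$.
- $A^1_\ell$ depends neither on $b$ nor on the schedule. Its $L^2$ norm over $|\omega|\ge\epsilon$ is negligible, since $\|(\chi_1k)^{(i)}\|_2\le C_i\sqrt d\,n^{-i}$ for all $i$.
- $|A^0_\ell(i\omega,b)|\le C(1+|b|)/|\omega|$, by integration by parts, and $A_\ell^0-A_\ell^{0*}$ is bounded by (5.7).

Weight each point by $\chi_e$ of its mark. Let $f^e(t)$ be the mean density of weighted points, jointly with the endpoint at $\Delta$. Let $f^{e_1e_2}(t_1,t_2)$ be the analogous density for pairs in time order. Write $b=\theta+i\xi$ and $a_l=i\omega_l$. By Mecke's formula and inversion in the endpoint, their Fourier transforms are obtained by applying $\frac{\mathcal N}{2\pi}\int d\xi\,e^{-i\xi\Delta}\hat G(b)$ to
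$$\int_0^nE_{0,\ell}(b+a_1)A^e_\ell(a_1,b)E_{\ell,n}(b)\,d\ell$$
and to
$$\iint_{\ell_1<\ell_2}E_{0,\ell_1}(b+a_1+a_2)\,W\,E_{\ell_2,n}(b)\,d\ell_1d\ell_2,$$
where
$$W=A^{e_1}_{\ell_1}(a_1,b+a_2)\,E_{\ell_1,\ell_2}(b+a_2)\,A^{e_2}_{\ell_2}(a_2,b).$$

We claim that
$$\|f^{00}-f^{00*}\|_2\le C\mathcal N,\tag{5.11}$$
and that all the other differences have $L^2$ norms that are negligible multiples of $\mathcal N$. In proving this we may discard any term whose $L^2$ norm in the $\omega$ variables is negligible, uniformly in $\xi$ and the times. For pairs, this norm is computed by integrating first in $\omega_1$.

Star the factors one at a time. An outer factor $E$ changes only if its interval meets the middle interval. It is then long, so its change is negligible.

A factor $A$ changes only if its time lies in the middle interval. If both neighbouring factors $E$ are long, we may restrict their arguments to be $O(\epsilon)$. The arguments of $A$ are then $O(\epsilon)$ as well, and its change is negligible by (5.7). This settles $f^e$. It also settles the pairs with $h=\ell_2-\ell_1\ge n/10$, for which the central factor is long.

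*Step 4: close pairs.* There remains
$$E_{0,\ell_1}(b+a_1+a_2)\,(W-W^*)\,E_{\ell_2,n}(b),$$
where $h<n/10$ and $[\ell_1,\ell_2]$ meets the middle interval. Both outer factors are long. We may therefore assume $|\xi|\le\epsilon$ and $|\xi+\omega_1+\omega_2|\le\epsilon$.

If $|\omega_2|\le4\epsilon$, all arguments are $O(\epsilon)$ and $W-W^*$ is negligible. So assume $\omega:=|\omega_2|>4\epsilon$. Then $|\omega_1|\ge2\epsilon$, and every term containing $A^1$ is negligible.

Let $e_1=e_2=0$ and $\bar\omega=\omega\wedge1$. Both $|\omega_1|$ and $|\xi+\omega_2|$ are comparable to $\omega$. The two factors $A$ are $O(1/\bar\omega)$ and $O(1/\omega)$. Their changes are $O(\bar\omega^r)$ and $O(\bar\omega^{r+1}/\omega)$. With (5.8), this gives
$$|W-W^*|\le C(1+h)e^{-ch\bar\omega^2}\,\bar\omega^{r-1}/\omega .$$

Fix $h$ and integrate in $\ell_1$. The product of the outer factors is $O(e^{-cn\xi^2})$. While $[\ell_1,\ell_1+h]$ lies inside the middle interval, $W-W^*$ is constant, and that product is a constant multiple of
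$$\exp\{\ell_1(\kappa(b+a_1+a_2)-\kappa(b))\}.$$
Here $\kappa$ is the exponent on the middle interval. Since $\kappa'$ is close to $m$ near $0$, the coefficient of $\ell_1$ has modulus at least $c|\omega_1+\omega_2|$. The remaining values of $\ell_1$ have measure at most $2h$.

Integrating in $\ell_1$ and then in $h$, we get the bound
$$Ce^{-cn\xi^2}\,\Big(n\wedge\frac1{|\omega_1+\omega_2|}\Big)\,\frac{\bar\omega^{r-7}}{\omega}.$$
Its $L^2(d\omega_1d\omega_2)$ norm is $O(\sqrt n\,e^{-cn\xi^2})$, whose integral in $\xi$ is $O(1)$. Plancherel's theorem proves (5.11) and the rest of the claim.

On $I_j$, the conditional moment densities of the whole block are obtained by summing the $f$'s, symmetrizing, and dividing by $p(\Delta)$. They are $O(j^C)$ by (5.5), and $(p-p^*)/p$ is negligible. The Poisson part is the same in both models. Hence $\rho_1-\rho_1^*$ is negligible in $L^2(I_j)$. Up to a negligible error, $\rho_2-\rho_2^*$ is the symmetrization of $(f^{00}-f^{00*})/p(\Delta)$.

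By (5.9) and (5.11), this last function has squared norm $O(n)$. It is supported in $[-2n,2mn]^2$, where $w_j\otimes w_j\ge c$. On all of $I_j$ we have $1/w_j=O(j^C)$. This proves (5.6). □

**Lemma 3.** *Let $r$ be as in Lemma 2. Suppose two schedules differ only on the middle intervals of blocks $j_0,\dots,j_1$. The total variation distance between their laws of ranked jumps tends to $0$ as $j_0\to\infty$, uniformly in $j_1$ and in the schedules.*

PROOF. Put $i_0=\lfloor j_0/2\rfloor$, and let $j_2>j_1$ be large.

*Step 1: reduction to block models.* Read the blocks $j_2,j_2-1,\dots,i_0$ in reverse time. Let $\sigma^\circ$ be the accumulated increment of $S$. Take as unit the value of $e^{-S}$ at the end of block $j_2$. A jump with mark $z$ then produces the weight $e^t$, where $t=\sigma^\circ_-+z$.

The final ranked sequence is a function of three independent objects: the unordered set of these points $t$, the jumps of $S$ after block $j_2$, and its jumps before block $i_0$. The last two have the same law under both schedules. It suffices to compare the point sets.

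Concatenate independent block models, starting block $j$ at $s_j=\Delta_{j+1}+\dots+\Delta_{j_2}$, and call the resulting path $\sigma$. Couple its points with the true ones by thinning, so that common points $(\ell,t)$ occur at the minimum of the two stochastic intensities. As $k$ and $\tilde k$ have bounded variation, unmatched points occur in block $j$ at rate at most $C|\sigma^\circ-\sigma|+Ce^{-cn_j}$.

The update $s\mapsto s+y_n(t-s)$ is $1$-Lipschitz. Until the first unmatched point, $|\sigma^\circ-\sigma|$ is therefore bounded by the sum of the preceding $|G|$'s and of the losses $y(z)-y_n(z)$ at the true marks. Block $i$ contributes $O(i^{-4}+n_i^2e^{-n_i})=O(i^{-4})$ to the mean of this sum. The probability of an unmatched point is thus at most
$$C\sum_{j\ge i_0}n_j\sum_{i\ge j}i^{-4}\longrightarrow0 .$$

By Lemma 2 we may now condition on all endpoints $\Delta_j$ being good and equal in the two models. We may also discard the points of $\Xi_j$ and $\Xi_j^*$ outside $I_j$. Both operations cost $O(1/j_0)$. Choose $j_2$ so that $s_j+I_j\subset[0,\infty)$ for $j_0\le j\le j_1$, whatever the good endpoints.

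*Step 2: the available noise.* Both models contain an independent Poisson process of intensity
$$\Lambda(t)=\sum_{i=i_0}^{j_2}n_i\,\underline k_i(t-s_i).$$
Let $t\in s_j+I_j$ with $j_0\le j\le j_1$, and define $l$ by $s_l\le t<s_{l-1}$. Since $\Delta_i\asymp n_i\asymp i^{1/40}$, we have $l\ge j-C$ and $s_{i_0-1}-t\ge c\,l^{41/40}$.

For $i\le l-C$ we have $t-s_i<-n_i$, and so
$$n_i\underline k_i(t-s_i)\ge c\Big(\int_{s_i}^{s_{i-1}}k(t-s)ds-\Delta_i\,o_i\Big),$$
where $o_i$ is the oscillation of $k(t-\cdot)$ on $[s_i,s_i+2mn_i]$. These intervals have bounded overlap, so $\sum_i o_i\le C$. Summing, and using $K(x)\ge c\sqrt x$, we find
$$\Lambda(t)\ge c\big(K(c\,l^{41/40})-Cn_l\big)\ge cK(c\,j^{41/40}).$$

Moreover $w_j(t-s_j)\le C(1+|l-j|)^{-1-\gamma}$, which is summable in $j$. Put $\lambda_j=cK(c\,j^{41/40})$ with $c$ small. Then, for every $t$,
$$\Lambda(t)\ge\sum_{j=j_0}^{j_1}\lambda_j\,(w_j1_{I_j})(t-s_j).$$

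*Step 3: a product comparison.* We can therefore give each $\Xi_j$, $j_0\le j\le j_1$, its own independent Poisson process $\Pi_j$ of intensity $\lambda_jw_j1_{I_j}$. Everything else is independent of these and has the same conditional law in both models.

Apply Lemma 1 with $\mu=w_j1_{I_j}\,dt$ and $M=n_j^2$. Its hypotheses hold by (5.5) and because $\lambda_j\ge c\sqrt j$. By (5.6), the squared Hellinger distance between the two conditional laws is at most
$$C\sum_{j\ge j_0}\Big(j^{-2}+\frac{n_j}{\lambda_j^2}+\frac{n_j^{18}}{\lambda_j^3}\Big).$$
The last term is $O(j^{-21/20})$. The substitution $t=c\,j^{41/40}$ compares the sum of the middle terms with a tail of $\int^\infty K(t)^{-2}dt$. The whole sum therefore tends to $0$. □

### PROOF OF THEOREM 1 ii).

Cut the time axis into consecutive intervals, the $i$-th of length $i^{1/40}$. We change $k$ to $\tilde k$ on the intervals numbered $2j_0,\dots,2j_1+1$ in two stages. First change the even intervals, using blocks cut at the midpoints of the odd ones. Then change the odd intervals, using blocks cut at the midpoints of the even ones. Lemma 3 applies to both stages.

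Let $P^{(j_0)}$ be the law of the ranked jumps when $k$ is used before interval $2j_0$ and $\tilde k$ from then on. As $j_1\to\infty$, the laws just constructed converge weakly to $P^{(j_0)}$, because the remaining mass $e^{-S}$ tends to $0$. Total variation is lower semicontinuous under weak convergence, so
$$\|P^{(j_0)}-P_\nu\|_{TV}\longrightarrow0\qquad(j_0\to\infty).$$

Two Poisson processes have equivalent laws when their intensities are equivalent and at finite Hellinger distance. This is the Poisson form of Kakutani's theorem; see for example Leskelä (2024). It applies on any bounded time interval, since $k,\tilde k>0$ and $\int(\sqrt k-\sqrt{\tilde k})^2\le\int|\delta|<\infty$.

Hence every $P^{(j_0)}$ is equivalent to $P_{\tilde\nu}$, and $P_\nu\ll P_{\tilde\nu}$. Starting from the constant schedule $\tilde k$ gives $P_{\tilde\nu}\ll P_\nu$. □

### PROOF OF COROLLARY 1.

For $\nu_{\beta,f}$, the difference $k(z)-f(0)|z|^{\beta-1}$ and all its derivatives are $O(e^z)$ as $z\to-\infty$. So the measure is regular, and $K(t)\sim f(0)t^\beta/\beta$. Proposition 1 separates different values of $\beta$.

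For equal values, rescale so that $\tilde f(0)=f(0)$. The two measures then lie in the same class. Condition (3.1) holds exactly when $\beta\le1/2$, and Theorem 1 applies. □

### PROOF OF COROLLARY 2.

The dyadic masses generate the $\sigma$-field of $X$. By martingale convergence, $t_a(l)$ tends to the posterior probability of $a$ given $X$. This is the indicator of the label if the component laws are orthogonal, and it lies in $(0,1)$ if they are equivalent.

In the second case the laws of the infinite sample are equivalent too. For equivalent laws of a real sequence, the conditional laws of the future merge almost surely in total variation (Blackwell and Dubins, 1962). □
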